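# Sharp Bounds for the Taylor Coefficients of the Orthogonal $QR$ Factor with Application in Algorithmic Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_0+tA_1=Q(t)R(t)$, where $A_0\in\mathbb R^{M\times N}$ has full column rank and $\|A_1A_0^+\|_2\le1$. We determine the largest possible spectral norm of the Taylor coefficient $Q_d$, up to absolute constants, for all large $N$ and all orders $1\le d\le cN/\ln^2N$. For fixed $d$ it is asymptotic to $(\frac2\pi\ln N)^d/d!$. There is a transition at $d=\frac1\pi\ln N$, where the size is $\sqrt N/(\ln N)^{1/6}$, and beyond it the size levels off at $\sqrt N$. The upper bounds hold for every $d$, and each column of each $Q_d$ is bounded by an absolute constant. A single curve $I+tB$, with $B$ symmetric and orthogonal, gives the lower bounds for all orders in the range. We deduce limits on the absolute accuracy of any push forward of the $QR$ decomposition with inexact data, and we exhibit cancellation in a covariance computation from optimum experimental design.

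**Contents.** 1 Introduction · 2 Related Work · 3 Mathematical Description · 4 Preliminaries for the Complex $QR$ Decomposition · 5 Upper Bounds for the Push Forward · 6 An Extremal Direction · 7 Sensitivity and the Lifted Pullback · 8 Example Program

## 1 Introduction

In *Algorithmic Differentiation* (AD), higher derivatives are obtained by running a program on truncated Taylor series. Walter and Lehmann [15] showed how the $QR$ decomposition can be a single instruction of such a program. They gave a *push forward*, which maps the Taylor coefficients of $A(t)$ to those of $Q(t)$ and $R(t)$, and a *pullback* for the reverse mode. In their tests the errors were near machine precision.

One would like to turn this observation into a guarantee that depends only on the order and on the conditioning of $A_0$. The matrix inverse has bounds of this kind: if $\|B\|_2\le1$, all coefficients of $(I+tB)^{-1}$ have norm at most one. The $QR$ recursion, however, takes a triangular part at every order, and each such step can enlarge the spectral norm by a factor of order $\ln N$. The question is how these factors combine.

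We answer this question for the factor $Q$ along straight lines $A_0+tA_1$, in the worst case and for orders up to $cN/\ln^2N$. The logarithms do multiply at low orders, but they are damped by a factorial, and the growth stops at $\sqrt N$. These are properties of the exact coefficients, so they constrain every algorithm. The eigenvalue decomposition, which is also treated in [15], is not considered here.

## 2 Related Work

Recursions for the Taylor coefficients of the $QR$ decomposition are derived in [15] and, with Lamour, in [16]. Perturbation bounds for the factors are given by Stewart [14], Bhatia [3] and Chang [6], among others. They concern first derivatives or finite differences, mostly in the Frobenius norm.

In the spectral norm, triangular truncation has norm asymptotic to $\frac1\pi\ln N$; see Angelos, Cowen and Narayan [1] and Mathias [12]. The case $d=1$ of our result is essentially known from this work. The same logarithm was found for the Cholesky factor by Drmač, Omladič and Veselić [8] and by Edelman and Mascarenhas [9]. Applying the truncation bound at each step of the recursion gives $\|Q_d\|_2\le(C\ln N)^d$.

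The closest earlier result beyond first order that we know is due to Feischl [10]. He estimates iterated truncations in Schatten norms and bounds the $LU$ factors of a bounded matrix with uniformly invertible leading blocks by $O(N^{1/2-\epsilon})$. Combining a bound of this type with Cauchy's inequality on a smaller disc loses a factor exponential in $d$. We know of no published sharp bound for $d\ge2$, and of none that is uniform in $d$.

Several of our tools are classical. Lemma 3 rests on an identity of Christoffel–Darboux type. The example uses the Wiener–Hopf factorization of a symbol with a jump [5], the Mittag-Leffler polynomials [2], moment matching by Krylov spaces [11] and the usual multipole expansion of the Cauchy kernel. Lemma 5 is a weak form of Markov's inequality in normed spaces [13].

## 3 Mathematical Description

### 3.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We write $X^T$ for the transpose, also of a complex matrix, and $X^*$ for the conjugate transpose. The $d$-th Taylor coefficient of $X(t)$ at $t=0$ is $X_d$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

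### 3.2 The Push Forward

Let $A(t)=A_0+tA_1\in\mathbb R^{M\times N}$, where $A_0$ has rank $N$. For small $t$ write $A(t)=Q(t)R(t)$, with $Q^TQ=I$ and $R$ upper triangular with positive diagonal. Then $d!\,Q_d$ is the $d$-th derivative of the orthogonal factor at $A_0$ in the direction $A_1$.

Since $Q_d$ is a homogeneous polynomial of degree $d$ in $A_1$, we fix the scale. We call the curve *normalized* if $\|A_1A_0^+\|\le1$, and define
$$\kappa_d(N):=\sup\{\|Q_d\| : M\ge N,\ A(t)\text{ normalized}\}.$$
Multiplying $A(t)$ on the right by $R_0^{-1}$ does not change $Q(t)$. We therefore assume from now on that
$$A(t)=U+tB,\qquad U^TU=I,\qquad \|B\|\le1. \tag{1}$$

### 3.3 The Size of the Coefficients

For $N\ge2$ and $d\ge1$ put
$$\ell:=\frac{\ln N}{\pi},\qquad \delta:=d^{-1/3}+\sqrt{\frac{|d-\ell|}{d+\ell}},$$
$$G(x):=\exp\Big(d\operatorname{arcosh}\frac xd+x\arcsin\frac dx\Big)\quad(x\ge d),$$
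and
$$\Psi_d(N):=\begin{cases}G(\ell)/(\delta\sqrt d)&\text{if }d\le\ell,\\ \sqrt{N\delta}&\text{if }d>\ell.\end{cases}$$

**Theorem 1.**

**(a)** For all $N\ge2$ and $d\ge1$ we have $\kappa_d(N)\lesssim\Psi_d(N)$. Moreover, for a normalized curve every column of $Q_d$ has norm $\lesssim1$.

**(b)** There are absolute constants $N_0$ and $c>0$ with the following property. For each $N\ge N_0$ there is a symmetric orthogonal $B_N\in\mathbb R^{N\times N}$ such that the curve $I+tB_N$ satisfies
$$\|Q_d\|\gtrsim\Psi_d(N)\qquad\text{for all }1\le d\le cN/\ln^2N.$$

**(c)** For fixed $d$ and $N\to\infty$, both $\kappa_d(N)$ and the norm of $Q_d$ for $I+tB_N$ equal $(1+o(1))(2\ell)^d/d!$.

The upper bounds are proved in Section 5 and the lower bounds in Section 6. For large $N$ the theorem gives the following values.

| order | $\kappa_d(N)$ |
|---|---|
| $d$ fixed | $\sim(\frac2\pi\ln N)^d/d!$ |
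| $d\sim\lambda\ell$ with $0<\lambda<1$ | $N^{(\lambda\operatorname{arcosh}(1/\lambda)+\arcsin\lambda)/\pi+o(1)}$ |
| $d=\ell+O(\ell^{1/3})$ | of order $\sqrt N/(\ln N)^{1/6}$ |
| $2\ell\le d\le cN/\ln^2N$ | $\asymp\sqrt N$ |

We have not optimized the constants, and we claim no lower bound for $d>cN/\ln^2N$.

## 4 Preliminaries for the Complex $QR$ Decomposition

In this section we continue the factors to the disc $|t|<1$ and derive two estimates, one for a single column and one for the whole matrix. Put
$$F_\pm:=U\pm B,\qquad W:=2(I-B^TB)\succeq0,\qquad K(t):=A(t)^TA(t).$$
Then $2A(t)=(1-t)F_-+(1+t)F_+$ and
$$4K(t)=(1-t)^2F_-^TF_-+(1+t)^2F_+^TF_++(1-t^2)W. \tag{2}$$
For $|t|<1$ let $z:=(1+t)/(1-t)$ and $\theta(t):=\arg z\in(-\pi/2,\pi/2)$.

**Lemma 2.** The matrices $R$, $X:=R^{-1}$ and $Q=AX$ extend analytically to $|t|<1$. For every diagonal entry $r$ of $R$, the function $\mu:=r^2/(1-t^2)$ has positive real part.

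*Proof.* For $0\ne x\in\mathbb C^N$, Eqn. (2) gives
$$\frac{x^*K(t)x}{1-t^2}=\frac14\Big(z^{-1}\|F_-x\|^2+z\|F_+x\|^2+x^*Wx\Big). \tag{3}$$
This has positive real part, because $F_-x+F_+x=2Ux\neq0$. So no leading principal minor of $K$ vanishes in the disc. The $LDL^T$ factorization of $K$ is therefore analytic, and its pivots have analytic square roots. This gives $K=R^TR$.

For $x=Xe_k$ and $r=R_{kk}$ we have $x^*Kx=x^*R^Te_k=r/\bar r$. Hence $\mu$ is $|r|^2$ times the quantity (3). ∎

**Lemma 3.** Let $q=Qe_k$, $r=R_{kk}$ and $\tilde r=(1-t^2)/r$. Let $\Lambda$ be integration against a complex measure with compact support in the disc. Then
$$\|\Lambda q\|^2\le2\operatorname{Re}\sum_{j\ge0}\Lambda(t^jr)\,\overline{\Lambda(t^j\tilde r)}.$$

*Proof.* Eqn. (2) implies
$$\begin{aligned}2\big[(1-s^2)K(t)+(1-t^2)K(s)\big]={}&(1-ts)\sum_\pm(1\pm t)(1\pm s)F_\pm^TF_\pm\\&+(1-t^2)(1-s^2)W.\end{aligned}$$
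Let $x=Xe_k$. Triangularity gives $x(s)^TK(t)x(t)=x(s)^TR(t)^Te_k=r(t)/r(s)$. Put $f_\pm=(1\pm t)F_\pm x$ and $g=(1-t^2)W^{1/2}x$. We multiply the identity by $x(s)^T$ and $x(t)$ and set $s=\bar\tau$. All Taylor coefficients are real, so
$$\sum_\pm f_\pm(\tau)^*f_\pm(t)+\frac{g(\tau)^*g(t)}{1-t\bar\tau}=2\,\frac{r(t)\overline{\tilde r(\tau)}+\tilde r(t)\overline{r(\tau)}}{1-t\bar\tau}.$$
Expand the geometric series, and integrate against the measure in $t$ and its conjugate in $\tau$. This yields
$$\sum_\pm\|\Lambda f_\pm\|^2+\sum_{j\ge0}\|\Lambda(t^jg)\|^2=4\operatorname{Re}\sum_{j\ge0}\Lambda(t^jr)\overline{\Lambda(t^j\tilde r)}.$$
The claim follows from $q=(f_-+f_+)/2$. ∎

We next use the theorem of Crouzeix and Palencia [7]: if $f$ is analytic near the numerical range of a matrix $Z$, then $\|f(Z)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that range.

**Lemma 4.** For $|t|<1$ we have $\|Q(t)\|^2\le20\,e^{2\ell|\theta(t)|}/\cos\theta(t)$.

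*Proof.* Consider
$$Z:=\frac{|1-t^2|}{1-t^2}X^*KX=\frac{|1-t^2|}{1-t^2}X^*R^T.$$
This matrix is lower triangular, and its eigenvalues $\lambda_j$ have modulus one. For $x=Xv$, Eqn. (3) gives
$$\|Qv\|^2\le\tfrac12\big(|1-t|^2\|F_-x\|^2+|1+t|^2\|F_+x\|^2\big)\le\frac{2\operatorname{Re}v^*Zv}{\cos\theta}.$$
It thus suffices to show $\|Z\|\le10N^\alpha$ whenever $2|\theta|/\pi<\alpha\le1$.

By (3), the numerical range of $Z$ lies in the open sector $|\arg w|<\alpha\pi/2$. The map $\omega=w^{1/\alpha}$ takes this sector to the right half plane. With $\omega_j=\lambda_j^{1/\alpha}$ define
$$f(w):=w\Big(1-\prod_{j=1}^N\frac{\omega-\omega_j}{\omega+\bar\omega_j}\Big).$$
The product is an analytic multiple of the characteristic polynomial of $Z$, so $f(Z)=Z$.

Each factor of the product has modulus at most one. For $|\omega|\ge2$ it differs from one by at most $4/|\omega|$. Therefore
$$|f(w)|\le|\omega|^\alpha\min(2,4N/|\omega|)\le4N^\alpha.$$
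The Crouzeix–Palencia theorem now gives $\|Z\|\le10N^\alpha$. ∎

**Lemma 5.** Let $P$ be a polynomial map of degree at most $m$ between real normed spaces, with $\|P\|\le L$ on the closed unit ball. Then its derivative has norm at most $2m^2L$ on that ball.

*Proof.* Markov's inequality states that $\max_{[0,1]}|p'|\le2m^2\max_{[0,1]}|p|$ for real polynomials of degree at most $m$. For $\|x\|,\|w\|\le1$, apply it to linear functionals of $P$ on the segments from $x$ to $\pm w$. This gives $\|P'(x)(\pm w-x)\|\le2m^2L$. Half the difference of these two vectors is $P'(x)w$. ∎

Finally we record some elementary facts. For $\operatorname{Re}w>0$ let $\vartheta(w):=2\arctan e^{-w}$, so that $\vartheta'(w)=-\operatorname{sech}w$. For $t=e^{-y+i\varphi}$ with $y>0$ we have
$$\theta(t)=\arctan\frac{\sin\varphi}{\sinh y},\qquad\cos\theta(t)\ge\tanh y,\qquad\operatorname{Re}\vartheta(y-i\varphi)=\arctan\frac{\cos\varphi}{\sinh y}.$$
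Differentiation shows that
$$\arctan\frac b{\sinh y}-\arctan\frac a{\sinh y}\ge(b-a)\tanh y\operatorname{sech}y\qquad(-1\le a\le b\le1). \tag{4}$$
For $x\ge d$, the minimum of $d\,y+x\vartheta(y)$ over $y\ge0$ is $\ln G(x)$, and it is attained where $\cosh y=x/d$.

## 5 Upper Bounds for the Push Forward

The bound of Lemma 4 blows up at the unit circle, and for $d>\ell$ Cauchy's inequality alone no longer gives the right size. The next proposition captures the cancellation in the Cauchy integral. It says that an arc of length $\eta$ contributes only $\sqrt\eta$ to each column.

**Proposition 6.** Let $d\ge1$ and $1/d\le\eta\le1$. Let $\chi$ be a real Lipschitz function on $\mathbb R/2\pi\mathbb Z$ with $|\chi|\le1$ and $|\chi'|\le1/\eta$, supported within distance $4\eta$ of a point $\varphi_0$. Then every column $q$ of $Q$ satisfies
$$\Big\|\int\chi(\varphi)\,q(e^{-1/d+i\varphi})\,e^{-id\varphi}\,\frac{\mathrm d\varphi}{2\pi}\Big\|^2\lesssim\eta.$$

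*Proof.* Call the integral $\Lambda q$, and let $r,\tilde r,\mu$ be as in Lemmas 2 and 3.

1. *Reduction to scalar functions.* Put $u(\varphi)=\chi(\varphi)r(e^{-1/d+i\varphi})$, and define $v$ in the same way from $\tilde r$. In terms of Fourier coefficients, Lemma 3 reads
$$\|\Lambda q\|^2\le2\operatorname{Re}\sum_{k\in\mathbb Z}m_k\hat u_k\overline{\hat v_k},$$
where $m_k=e^{-2(1-k/d)}$ for $k\le d$ and $m_k=0$ for $k>d$. We have $|m_k-m_0|\le2|k|/d$ for all $k$. Since $|r\tilde r|\le2$, Parseval's identity gives $|\sum\hat u_k\overline{\hat v_k}|\lesssim\eta$. Hence
$$\|\Lambda q\|^2\lesssim\eta+\frac1d\Big(\sum|k||\hat u_k|^2\Big)^{1/2}\Big(\sum|k||\hat v_k|^2\Big)^{1/2}. \tag{5}$$

2. *Bounds for $\mu$.* Write $t=e^{-y+i\varphi}$ and $\mu_*:=|\mu(e^{-3\eta+i\varphi_0})|$. Consider the box $1/d\le y\le2\eta$, $|\varphi-\varphi_0|\le4\eta$. Because $\operatorname{Re}\mu>0$, the Schwarz–Pick lemma gives $|t\mu'(t)|\le\operatorname{Re}\mu(t)/y$. Integrating $\mu'/\mu$, first in $\varphi$ at $y=3\eta$ and then in $y$, we get
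$$|\mu(t)|\lesssim\mu_*\eta/y\quad\text{on the box}.$$
On each arc $y=\text{const}$ of the box, the Poisson kernel of the disc $|t|<e^{-y}$ for the point $e^{-3\eta+i\varphi_0}$ is $\gtrsim1/\eta$. Therefore
$$\int_{|\varphi-\varphi_0|\le4\eta}\operatorname{Re}\mu(e^{-y+i\varphi})\,\mathrm d\varphi\lesssim\eta\mu_*.$$

3. *A Dirichlet integral.* Extend $u$ to $y\ge1/d$ by
$$\mathcal U(y,\varphi):=\chi(\varphi)\max\Big(0,\,1-\frac{y-1/d}\eta\Big)\,r(e^{-y+i\varphi}).$$
This function is supported in the box. Its $k$-th Fourier coefficient $a(y)$ satisfies $|k||a(1/d)|^2\le\int_{1/d}^\infty(|a'|^2+k^2|a|^2)\,\mathrm dy$. Summing over $k$ gives
$$\sum|k||\hat u_k|^2\lesssim\iint|\nabla\mathcal U|^2\lesssim\iint_{\rm box}\Big(\frac{|r|^2}{\eta^2}+|tr'|^2\Big)\,\mathrm d\varphi\,\mathrm dy.$$
We have $r^2=(1-t^2)\mu$, and $|1-t^2|\gtrsim y$ on the box. It follows that
$$|r|^2\le2|\mu|,\qquad|tr'|^2\lesssim\frac{|t\mu'|^2}{|\mu|}+\frac{|\mu|}{|1-t^2|}\lesssim\frac{\operatorname{Re}\mu}{y^2}+\frac{|\mu|}y.$$
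By step 2,
$$\sum|k||\hat u_k|^2\lesssim\mu_*\int_{1/d}^{2\eta}\Big(\frac1y+\frac\eta{y^2}\Big)\,\mathrm dy\lesssim d\eta\mu_*.$$

4. *Conclusion.* We have $\tilde r^2=(1-t^2)/\mu$, and $1/\mu$ also has positive real part. The same argument therefore gives $\sum|k||\hat v_k|^2\lesssim d\eta/\mu_*$. The factors $\mu_*$ cancel in (5). ∎

*Proof of Theorem 1(a).* Proposition 6 with $\eta=1$ and $\chi=1$ bounds every column of $Q_d$ by an absolute constant. In particular
$$\|Q_d\|\le\|Q_d\|_F\lesssim\sqrt N. \tag{6}$$
For the finer bounds we use $Q_d=\frac1{2\pi i}\oint Q(t)t^{-d-1}\,\mathrm dt$. By Lemma 4,
$$\|Q(t)\|\,|t|^{-d}\lesssim\frac{e^{E(y,\varphi)}}{\sqrt{\tanh y}},\qquad E(y,\varphi):=d\,y+\ell\arctan\frac{|\sin\varphi|}{\sinh y}. \tag{7}$$

*Case $d\le\ell$.* Integrate over a circle $y=\text{const}$. Eqns. (4) and (7), together with $\int_0^{2\pi} e^{-\lambda(1-|\sin\varphi|)}\mathrm d\varphi\lesssim\lambda^{-1/2}$, give
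$$\|Q_d\|\lesssim\frac{e^{d\,y+\ell\vartheta(y)}}{\tanh y\,\sqrt{\ell\operatorname{sech}y}}.$$
Take $y=\max(y_*,d^{-1/3})$, where $\cosh y_*=\ell/d$. Then $\tanh y\asymp\delta$ and $\ell\operatorname{sech}y\gtrsim d$. If $y=y_*$, the exponent is $\ln G(\ell)$. Otherwise it exceeds $\ln G(\ell)$ by
$$\int_{y_*}^y(d-\ell\operatorname{sech}s)\,\mathrm ds\le d\,y^3/6=1/6.$$
Thus $\|Q_d\|\lesssim G(\ell)/(\delta\sqrt d)$.

*Case $d>\ell$.* If $\delta\ge1/6$, Eqn. (6) suffices. So let $\delta<1/6$. By the definition of $\delta$ we have $d\delta^3\ge1$ and $\ell\ge d(1-2\delta^2)$.

Let $\psi\in[0,\pi/2]$ be the distance of $\varphi$ from $\{\pm\pi/2\}$. For $\psi\ge3\delta$ and $0<y\le\delta$,
$$\arctan\frac{\sinh y}{\cos\psi}\ge\arctan\big(y(1+\tfrac92\delta^2)\big)\ge y(1+\tfrac72\delta^2).$$
Since $(1-2\delta^2)(1+\frac72\delta^2)\ge1+\delta^2$, in this region
$$E(y,\varphi)\le\pi\ell/2-d\delta^2y. \tag{8}$$

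For $\alpha\in[3\delta,4\delta]$, take the closed contour made of three parts:

- the arcs $y=1/d$, $\psi\le\alpha$;
- the radial segments $\psi=\alpha$, $1/d\le y\le\delta$;
- the arcs $y=\delta$, $\psi\ge\alpha$.

By (7), (8) and $e^{\pi\ell/2}=\sqrt N$, the radial segments contribute
$$\lesssim\sqrt N\int_0^\infty y^{-1/2}e^{-d\delta^2y}\,\mathrm dy\lesssim\sqrt{\frac N{d\delta^2}}\le\sqrt{N\delta}.$$
On the arcs $y=\delta$, Eqns. (4) and (8) give $E\le\pi\ell/2-c'd\delta(\psi-\alpha)^2$ with an absolute $c'>0$. These arcs contribute $\lesssim\sqrt{N/\delta}\,(d\delta)^{-1/2}\le\sqrt{N\delta}$.

Now average Cauchy's formula over $\alpha\in[3\delta,4\delta]$. Up to the factor $e$, each of the two arcs $y=1/d$ becomes an integral as in Proposition 6, with $\eta=\delta$ and a trapezoidal $\chi$. Its Frobenius norm is $\lesssim\sqrt{N\delta}$. ∎

*Proof of the upper bound in Theorem 1(c).* Take any sequence of normalized curves with $N\to\infty$, and real unit vectors $u,v$ with $u^TQ_dv=\|Q_d\|$. Put $g_N(w):=u^TQ(w/(2\ell))v$ for $|w|<2\ell$. For real $w$ we have $|g_N(w)|\le1$.

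Locally uniformly, $\ell\,\theta(w/(2\ell))\to\operatorname{Im}w$. By Lemma 4 and Montel's theorem, every subsequence has a further subsequence converging to an entire function $g$ with $|g(w)|\le\sqrt{20}\,e^{|\operatorname{Im}w|}$.

Bernstein's inequality [4, Ch. 11] states that if an entire function of exponential type at most one is bounded by one on $\mathbb R$, then so are all its derivatives. Since $g_N^{(d)}(0)=d!\,(2\ell)^{-d}\|Q_d\|$, the limit superior of this quantity is at most one. ∎

## 6 An Extremal Direction

We first factor an infinite Toeplitz operator exactly. We then reproduce the relevant Taylor coefficients with a finite matrix. The exact factorization involves the polynomials $p_d$ defined by
$$e^{2x\arctan t}=\sum_{d\ge0}p_d(x)t^d.$$
They are the Mittag-Leffler polynomials with rotated argument, and $p_d$ has leading term $(2x)^d/d!$.

**Lemma 7.** For all $N\ge2$ and $d\ge1$,
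$$\mathcal I:=N\int_\ell^\infty p_d(x)^2e^{-\pi x}\,\mathrm dx\gtrsim\Psi_d(N)^2.$$

*Proof.* For fixed $d$, the quantity $\mathcal I=\int_0^\infty p_d(\ell+s)^2e^{-\pi s}\mathrm ds$ is a positive polynomial of degree $2d$ in $\ell$, while $\Psi_d=O_d((1+\ell)^d)$. So we may assume that $d$ exceeds a large absolute constant. Cauchy's formula gives, for $y>0$,
$$p_d(x)=\frac1{2\pi}\int_{-\pi}^\pi e^{S(y-i\varphi)}\,\mathrm d\varphi,\qquad S(w):=d\,w+x\vartheta(w). \tag{9}$$

1. *The case $\Delta:=d-\ell\ge C_1d^{1/3}$, with $C_1$ a large constant.* Let $y\to0$ in (9), using dominated convergence. For $|\varphi|>\pi/2$ the limit of $\operatorname{Re}\vartheta$ is $-\pi/2$. For $|\varphi|<\pi/2$ the limit of $\vartheta$ is $\pi/2+i\sigma$, where $\varphi=\varphi(\sigma)=\int_0^\sigma\operatorname{sech}$. Hence
$$e^{-\pi x/2}p_d(x)=\check F(x-d)+O(e^{-\pi x}),$$
where
$$F(\sigma):=e^{id(\sigma-\varphi(\sigma))}\operatorname{sech}\sigma,\qquad\check F(\xi):=\frac1{2\pi}\int_{\mathbb R}F(\sigma)e^{i\xi\sigma}\,\mathrm d\sigma.$$
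Fix a Schwartz function $k$ with integral one whose Fourier transform is supported in $[-\frac12,\frac12]$. Let $F_\Delta$ be the convolution of $F$ with $\Delta k(\Delta\,\cdot)$. Since $|F'(\sigma)|\le1+d\sigma^2/2$,
$$|F_\Delta(\sigma)-F(\sigma)|\lesssim\frac1\Delta+\frac{d\sigma^2}\Delta+\frac d{\Delta^3}.$$
For large $C_1$ we therefore have $|F_\Delta|\ge1/2$ on an interval of length $\gtrsim\sqrt{\Delta/d}\asymp\delta$. Plancherel's theorem gives $\int_{|\xi|\le\Delta/2}|\check F|^2\gtrsim\delta$. On this range $x=d+\xi\ge\max(\ell,d/2)$, so the error $O(e^{-\pi x})$ is negligible. Thus $\mathcal I\gtrsim N\delta$.

2. *A saddle point estimate.* For $x>d$ choose $y$ with $\cosh y=x/d$, and put $\gamma=\gamma(x):=\sqrt{1-d^2/x^2}$. Then $S(y)=\ln G(x)$, $S'(y)=0$ and $S''(y)=d\gamma$. For $|\varphi|\le1$ we have $|S'''(y-i\varphi)|\lesssim d$, because $|\cosh(y-i\varphi)|\ge\cosh y\cos\varphi$. For all $\varphi$, Eqn. (4) gives
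$$\operatorname{Re}S(y-i\varphi)\le S(y)-d\gamma(1-\cos\varphi).$$
Substitute $\varphi=\tau/\sqrt{d\gamma}$ in (9). Dominated convergence shows that $p_d(x)\sqrt{2\pi d\gamma}/G(x)\to1$ along every sequence with $d\gamma^3\to\infty$. Consequently there is an absolute $C_2$ such that, for large $d$,
$$p_d(x)\gtrsim G(x)/\sqrt{d\gamma(x)}\qquad\text{for }x\ge d+C_2d^{1/3}.$$

3. *The case $\ell>d-C_1d^{1/3}$.* Put $x_0=\max(\ell,d)$ and $x_1=\max(\ell,d+C_2d^{1/3})$. Then $x_1-x_0\lesssim1/\delta$, and $\gamma(x)\asymp\delta$ on $[x_1,x_1+1/\delta]$. The derivative of $\pi x/2-\ln G(x)$ is $\arcsin\gamma(x)$, which is $\lesssim\delta$ on $[x_0,x_1+1/\delta]$. So $G(x)^2e^{-\pi x}$ varies by a bounded factor on that interval. Integrating the bound of step 2 over $[x_1,x_1+1/\delta]$ gives
$$\mathcal I\gtrsim\frac{N\,G(x_0)^2e^{-\pi x_0}}{d\delta^2}.$$
For $\ell\ge d$ the right side is $\Psi_d(N)^2$. For $\ell<d$ we have $\delta\asymp d^{-1/3}$, and the right side is $N/(d\delta^2)\asymp N\delta$. ∎

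We now describe $n$ consecutive Gram–Schmidt steps in a way that allows infinitely many earlier columns. Let $V=V_-\oplus\mathbb R^n$ be a real Hilbert space, and let
$$T=\begin{pmatrix}T_-&H\\H^T&T_+\end{pmatrix}$$
be self-adjoint with $\|T\|\le1$. Put $K_T:=(1+t^2)I+2tT$. We seek a formal power series $Y=(Y_-,Y_+)$ of maps $\mathbb R^n\to V$, starting with the inclusion, that solves
$$(K_TY)_-=0,\qquad Y^TK_TY=I,\qquad Y_+\text{ upper triangular}. \tag{10}$$

With $\tau=2t/(1+t^2)$, the first two equations are equivalent to
$$\begin{aligned}Y_-&=-\tau(I+\tau T_-)^{-1}HY_+,\\ I&=(1+t^2)\,Y_+^T\big(I+\tau T_+-\tau^2H^T(I+\tau T_-)^{-1}H\big)Y_+.\end{aligned} \tag{11}$$
At order $j$, the second equation determines $(Y_+)_j+(Y_+)_j^T$ from lower coefficients. So (10) has exactly one solution, and $Y_j$ is a polynomial in $T$ of degree at most $j$. Define
$$\Gamma_d(T):=Y_d^TY_d+Y_{d-1}^TY_{d-1}+Y_d^TTY_{d-1}+Y_{d-1}^TTY_d.$$
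If $T$ is the compression to $V$ of a self-adjoint involution $B$, then $\Gamma_d(T)$ is the Gram matrix of the columns of the $d$-th coefficient of $(I+tB)Y$.

**Algorithm 8.** Finite realization.

- Given: $T$ as above with $\operatorname{rank}H\le m$, an order $D\ge1$, and $N\ge2(n+mD)$.
- Result: a symmetric orthogonal $B\in\mathbb R^{N\times N}$ such that, for $1\le d\le D$, the matrix $\Gamma_d(T)$ is the Gram matrix of $n$ columns of the coefficient $Q_d$ of $I+tB$.
  - Step 1: Let $\mathcal K\subset V_-$ be the sum of the ranges of $T_-^jH$ for $0\le j<D$.
  - Step 2: Let $T'$ be the compression of $T$ to $\mathcal K\oplus\mathbb R^n$, with an orthonormal basis of $\mathcal K$ listed first.
  - Step 3: Pad with an identity block to size $N$ and return
$$B=\begin{pmatrix}T'&(I-T'^2)^{1/2}\\(I-T'^2)^{1/2}&-T'\end{pmatrix}\oplus I.$$

*Proof.* We have $\dim\mathcal K\le mD$, and $B$ is symmetric with $B^2=I$. For $j<D$ we have $(T'_-)^jH=T_-^jH$. By (11), the solutions for $T$ and $T'$ agree through order $D$. Hence $\Gamma_d(T)=\Gamma_d(T')$ for $d\le D$.

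The leading block of $K=(I+tB)^2$ is $K_{T'}$, and $KR^{-1}=R^T$ is lower triangular. So the $n$ columns of $R^{-1}$ that belong to $\mathbb R^n$ solve (10) for $T'$. The claim follows from $Q=(I+tB)R^{-1}$. ∎

Algorithm 8 always applies with $m=n$. The column bound of Theorem 1(a) thus gives $\|\Gamma_d(T)\|\lesssim n$ for every self-adjoint contraction $T$. Since $\Gamma_d$ has degree at most $2d$, Lemma 5 shows that any two such contractions satisfy
$$\|\Gamma_d(T)-\Gamma_d(\tilde T)\|\lesssim d^2n\,\|T-\tilde T\|. \tag{12}$$

*Proof of Theorem 1(b) and of the lower bound in (c).* Put $n=\lfloor N/4\rfloor$.

1. *The Toeplitz operator.* We work in the real Hilbert space of $L^2$ functions on $|\zeta|=1$ with real Fourier coefficients. Let $V_-$ be the closed span of the $\zeta^j$ with $j\le0$, and let $\mathbb R^n$ have the basis $\zeta,\dots,\zeta^n$. Multiplication by $a(\zeta):=\operatorname{sign}\operatorname{Re}\zeta$ is a self-adjoint involution. Let $T$ be its compression to $V$.

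   We have $a=b+\bar b$ with $b:=\frac2\pi\arctan\zeta$. The function $b$ has only positive Fourier modes and lies in every $L^p$ with $p<\infty$. At $\zeta=ie^{i\psi}$ its imaginary part is
$$h=\frac1\pi\ln\Big|\cot\frac\psi2\Big|.$$

2. *Its exact factorization.* With $s=\ln\frac{1+t}{1-t}$ we have $1+ta=\sqrt{1-t^2}\,e^{sa/2}$. Define formal power series by
$$Ye_k:=(1-t^2)^{-1/2}e^{-s\bar b}\zeta^k,\qquad\text{so that}\qquad(1+ta)^2\,Ye_k=(1-t^2)^{1/2}e^{sb}\zeta^k.$$
The first has only modes $\le k$, and the second only modes $\ge k$. Their $k$-th modes have product one. Thus $Y_+$ is upper triangular and $(K_TY)_-=0$. Also $Y^TK_TY$ is symmetric and unit lower triangular, so it equals $I$. Hence $Y$ solves (10). Moreover
$$(1+ta)Ye_k=e^{ish}\zeta^k=\sum_{d\ge0}i^dp_d(h)\zeta^k\,t^d.$$
Therefore $\Gamma_d(T)$ is the Gram matrix of the functions $i^dp_d(h)\zeta^k$, $1\le k\le n$.

3. *A test vector.* The complex unit vector with entries $(-i)^k/\sqrt n$ gives
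$$\|\Gamma_d(T)\|\ge\int_{-\pi}^\pi p_d(h)^2\,\frac{\sin^2(n\psi/2)}{n\sin^2(\psi/2)}\,\frac{\mathrm d\psi}{2\pi}. \tag{13}$$
Where $h\ge\ell$ we have $|\psi|\le2/N$, so the Fejér kernel in (13) is $\gtrsim N$. Under $\mathrm d\psi/2\pi$, the function $h$ has density $\operatorname{sech}\pi x$. Lemma 7 now gives
$$\|\Gamma_d(T)\|\gtrsim\Psi_d(N)^2\qquad\text{for all }d\ge1. \tag{14}$$
The Fejér kernel has mass $1-O(1/\ell)$ on $|\psi|\le\ell/n$, and there $h\ge\ell-O(\ln\ell)$. So for fixed $d$,
$$\|\Gamma_d(T)\|^{1/2}\ge(1-o(1))(2\ell)^d/d!. \tag{15}$$

4. *Reducing the rank of $H$.* The entries of $H$ are
$$H_{jk}=\frac{2\sin(\pi(j+k)/2)}{\pi(j+k)},\qquad j\ge0,\quad1\le k\le n.$$
On the columns $2^\nu\le k<2^{\nu+1}$ put $k_0=3\cdot2^{\nu-1}$ and expand
$$\frac1{j+k}=\sum_{l\ge0}\frac{(k_0-k)^l}{(j+k_0)^{l+1}}.$$
Keep the first $L=\lceil5\log_3N\rceil$ terms. Since $|k_0-k|\le k_0/3$, the remainder is at most $3^{-L}/(j+k)$. Each retained term, multiplied by the sine, has rank at most two. We obtain $\tilde H$ with
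$$\operatorname{rank}\tilde H\le m:=2L(1+\lfloor\log_2n\rfloor)\lesssim\ln^2N,\qquad\|H-\tilde H\|_F\le3^{-L}\sqrt n\le N^{-4}.$$
Replace $H$ by $\tilde H$ in $T$ and divide by $1+N^{-4}$. The result is a self-adjoint contraction $\tilde T$ with $\|T-\tilde T\|\le2N^{-4}$.

5. *The matrix $B_N$.* Apply Algorithm 8 to $\tilde T$ with $D=\lfloor N/(4m)\rfloor$, and call the result $B_N$. For large $N$ we have $D\ge cN/\ln^2N$. By (12), for $1\le d\le D$,
$$\|Q_d\|^2\ge\|\Gamma_d(\tilde T)\|\ge\|\Gamma_d(T)\|-O(1/N).$$
Since $\Psi_d(N)\ge1$ for $d\le N$, the claims follow from (14) and (15). ∎

Greedy column pivoting on $A_0$ does not avoid the example. Multiply the columns of $I+tB_N$ by strictly decreasing positive weights. This changes neither $Q(t)$ nor $A_1A_0^+$, and the pivoting rule then keeps the given order.

## 7 Sensitivity and the Lifted Pullback

For a curve (1), let $\mathcal J_d$ be the derivative of $Q_d$ with respect to $A_0$, with the spectral norm on both sides. Its norm is the absolute condition number of $Q_d$ under errors in $A_0$.

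The same map governs the reverse mode. For a constant seed $\bar Q$ and $\bar R=0$, the lifted pullback of [15] returns coefficients $\bar A_d$ with $\operatorname{tr}(\bar A_d^TE)=\operatorname{tr}(\bar Q^T\mathcal J_dE)$ for all $E$. So $\|\mathcal J_d\|$ is also the norm of $\bar Q\mapsto\bar A_d$ in the nuclear norm.

**Proposition 9.** For $N\ge2$ and $d\ge0$, every curve (1) satisfies
$$\|\mathcal J_d\|\lesssim(d+1)^2\,\Psi_{d+1}(N).$$
For $N\ge N_0$ and $d+1\le cN/\ln^2N$, the curve $I+tB_N$ satisfies
$$\|\mathcal J_d\|\gtrsim(d+1)\,\Psi_{d+1}(N).$$

*Proof.* Changing $A_1$ by $E$ changes $A(t)$ by $tE$. Hence $\mathcal J_d$ is also the derivative of $Q_{d+1}$ with respect to $A_1$. The upper bound follows from Lemma 5 and Theorem 1(a). Euler's identity for homogeneous polynomials gives $\mathcal J_dA_1=(d+1)Q_{d+1}$, and the lower bound follows from Theorem 1(b). ∎

Suppose that $A_0$ is known only up to an error of norm $\varepsilon$. Then an algorithm cannot distinguish $I+tB_N$ from $I+(\varepsilon+t)B_N$. To first order in $\varepsilon$, its absolute error in $Q_d$ is $\gtrsim\varepsilon(d+1)\Psi_{d+1}(N)$ on one of these two curves. This is of order $\varepsilon(\ln N)^{d+1}$ for fixed $d$, and of order $\varepsilon\sqrt N\ln N$ for $d=\lceil2\ell\rceil$. So no bound for this error can be independent of $N$, even at $A_0=I$.

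## 8 Example Program: The Covariance Matrix of Optimum Experimental Design

Large coefficients also cause large relative errors when they cancel later in a program. The design objective in [15] depends on $C=(J^TJ)^{-1}$, which is evaluated there by the steps
$$Q,R=\operatorname{qr}(J),\qquad X=R^{-1},\qquad C=XX^T.$$

Take $J(t)=I+tB_N$ with $N$ large. Then $C(t)=(I+tB_N)^{-2}$, so $\|C_k\|=k+1$ for all $k$. On the other hand, $Q_d=X_d+B_NX_{d-1}$. For $d=\lceil2\ell\rceil$, Theorem 1(b) therefore gives an index $k\in\{d-1,d\}$ with $\|X_k\|\gtrsim\sqrt N$.

Suppose that $X_k$ is stored as $(1+\varepsilon)X_k$, so that each entry has relative error $\varepsilon>0$, and that everything else is exact. The computed coefficient $\hat C_{2k}$ differs from $C_{2k}$ by exactly $(2\varepsilon+\varepsilon^2)X_kX_k^T$. Hence
$$\frac{\|\hat C_{2k}-C_{2k}\|}{\|C_{2k}\|}\gtrsim\frac{\varepsilon N}{\ln N}\qquad\text{at the order }2k=\frac4\pi\ln N+O(1).$$

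This is a worst-case statement about $C$, and it does not predict typical rounding errors. It shows that a push forward for $R^{-1}$ with entrywise relative accuracy $\varepsilon$ does not by itself guarantee comparable accuracy for the covariance, even when $J_0$ has condition number one.

## References

[1] J. R. Angelos, C. C. Cowen and S. K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.* 170, 1992.

[2] H. Bateman. The polynomial of Mittag-Leffler. *Proc. Natl. Acad. Sci. USA* 26, 1940.

[3] R. Bhatia. Matrix factorizations and their perturbations. *Linear Algebra Appl.* 197/198, 1994.

[4] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[5] A. Böttcher and B. Silbermann. *Analysis of Toeplitz Operators*. Springer, 2nd edition, 2006.

[6] X.-W. Chang. On the perturbation of the Q-factor of the QR factorization. *Numer. Linear Algebra Appl.* 19, 2012.

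[7] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* 38, 2017. arXiv:1702.00668.

[8] Z. Drmač, M. Omladič and K. Veselić. On the perturbation of the Cholesky factorization. *SIAM J. Matrix Anal. Appl.* 15, 1994.

[9] A. Edelman and W. F. Mascarenhas. On Parlett's matrix norm inequality for the Cholesky decomposition. *Numer. Linear Algebra Appl.* 2, 1995.

[10] M. Feischl. Inf-sup stability implies quasi-orthogonality. *Math. Comp.* 91, 2022. arXiv:2008.12198.

[11] G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

[12] R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* 14, 1993.

[13] Y. Sarantopoulos. Bounds on the derivatives of polynomials on Banach spaces. *Math. Proc. Cambridge Philos. Soc.* 110, 1991.

[14] G. W. Stewart. On the perturbation of LU, Cholesky, and QR factorizations. *SIAM J. Matrix Anal. Appl.* 14, 1993.

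[15] S. F. Walter and L. Lehmann. Algorithmic differentiation of linear algebra functions with application in optimum experimental design (extended version). arXiv:1001.1654, 2010.

[16] S. F. Walter, L. Lehmann and R. Lamour. Higher-order derivatives of the QR and of the real symmetric eigenvalue decomposition in forward and reverse mode algorithmic differentiation. arXiv:1009.6112, 2010.
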